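# Limits of leave-one-out factorization for accelerating Glauber dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai and Choi proposed speeding up a Glauber dynamics $P$ by selecting a coordinate $i$ with an information-theoretic criterion and running the factorized chain $P^{(i)}\otimes P^{(-i)}$. We study how much this can gain or lose for the single-flip Metropolis chain on $\{0,1\}^d$ with an arbitrary positive target. We prove that $t_{\rm rel}(P)\le(1+\alpha_i)\,t_{\rm rel}(P^{(-i)})+d$, where $\alpha_i\le d-1$ is the total influence on coordinate $i$. For $d\ge3$, ferromagnetic Ising models show that the coefficient is optimal under each bound $\alpha_i\le\Delta$ with $\Delta\in\{1,\dots,d-1\}$, and the supremum of the gain in relaxation time lies between $d$ and $d+2$. For $d\ge4$, leaving out two coordinates can give an unbounded gain. Finally, we construct many-body Hamiltonians for which factoring out the selected coordinate changes the worst-case total variation mixing time from $\Omega(2^d)$ to $O(d^2)$, or from $O(d^2)$ to $\Omega(2^d)$. The selected coordinate has a single interaction, of arbitrarily small fixed strength. For lazy chains with bounded $\alpha_i$, both ratios are optimal up to a factor $O(d^2)$.

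## 1 Introduction

Let $P$ be the Glauber dynamics of Metropolis type for a positive distribution $\pi$ on $\{0,1\}^d$. For a set $S$ of coordinates, let $P^{(S)}$ and $P^{(-S)}$ be its projections onto $S$ and onto the complement of $S$. Running the two projections independently gives the factorized sampler $F_S=P^{(S)}\otimes P^{(-S)}$. Section 2 gives the definitions.

Lai and Choi [10] developed algorithms for choosing coordinates by information-theoretic criteria, with faster sampling as a motivating application. In their Section 8.3 they find the coordinate $i$ whose removal leaves the chain closest to stationarity after one step, and they replace $P$ by $F_i$. On a model with eight spins, this lowers the worst-case total variation error after ten steps from $0.22$ to $0.19$. How large can the improvement be with the best target and the best coordinate? What changes if more coordinates are split off? Can the procedure turn a good sampler into a bad one?

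Projection never decreases the spectral gap of a reversible chain; see Choi, Wang and Wolfer [4]. Bounds in the other direction come from decomposition theorems [9, 12]. In particular, Theorem 1 of Jerrum, Son, Tetali and Vigoda [9] gives
$$t_{\rm rel}(P)\le 3(d-1)\,t_{\rm rel}(P^{(-i)})+d.$$
Total variation mixing is known to be less stable. On bounded-degree graphs with $N$ vertices, Ding and Peres [5] showed that bounded changes of conductances can alter the order of the mixing time. Hermon and Peres [8] showed that lumping states can increase it by a factor of order $\log N$, which is optimal for such graphs. Recent work on related operations includes collapsed Gibbs samplers [13] and group averaging [3].

We obtain three results.

- **A sharp lower bound on the relaxation time after leaving out one coordinate.** We replace the coefficient $3(d-1)$ by $1+\alpha_i$, where $\alpha_i$ is a Dobrushin-type total influence. For an Ising spin with $\Delta$ neighbours, this is at most $\Delta+1$ at every temperature. For $d\ge3$, the gain $\Delta+1$ is approached by ferromagnets in which the rule of [10] selects that spin and the bias of $F_i$ tends to zero.

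- **Unbounded gain from two coordinates.** For every $d\ge4$, a mean-field ferromagnet has relaxation time exponential in the inverse temperature, while $t_{\rm rel}(F_S)$ tends to $d$ for every pair $S$.

- **Exponential acceleration and exponential slowdown in total variation.** For specially constructed targets, the procedure of [10] multiplies or divides the worst-case mixing time by $\Omega(2^d/d^2)$. Its bias and the distance to factorizability are exponentially small in these examples. For lazy chains, we also prove an upper bound of $O((1+\alpha_i)2^d)$ on both ratios.

**Relation to [8], [9] and [10].** The proof of the first result follows the decomposition scheme of [9]. The new step bounds the exit distributions of the Metropolis chain by total variation influences, with no loss in the constant. The third result uses the idea that slightly different walks can be steered into different regions, which goes back to Benjamini [2] and underlies [5, 8]. We implement it as a race between two counters, embedded in a hypercube. With $N=2^d$, the slowdown is of order at least $N/\log^2N$, compared with $\log N$ in [8]. This is possible because our stationary distribution is far from uniform. It shows that the one-step monotonicity under projection in Lemma 6.1 of [10] has no analogue for worst-case mixing times, even up to polynomial factors in $d$.

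Section 2 collects definitions and standard estimates. Section 3 treats relaxation times, and Section 4 treats mixing times. Section 5 applies the lower bound to the model used in [10].

## 2 Preliminaries

### 2.1 Glauber dynamics and its factorizations

Let $d\ge2$, and let $\pi$ be a positive distribution on $\{0,1\}^d$ with smallest mass $\pi_{\min}$. Write $x\sim y$ if $x$ and $y$ differ in one coordinate, and write $|x|$ for the number of ones in $x$. As in Section 8.1 of [10], the **Glauber dynamics** is
$$P(x,y)=\frac1d\min\Big\{1,\frac{\pi(y)}{\pi(x)}\Big\}\qquad(x\sim y),$$
with the remaining probability on the diagonal. Its **lazy version** is $(I+P)/2$.

For a nonempty proper set $S$ of coordinates, write $x=(b,u)$ with $b=x^{(S)}$ and $u=x^{(-S)}$. Let $\pi^{(-S)}$ be the law of $u$, and let $p_u$ be the conditional law of $b$ given $u$. The **leave-$S$-out matrix** is
$$P^{(-S)}(u,v)=\sum_{b,b'}p_u(b)\,P((b,u),(b',v)).$$
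The matrix $P^{(S)}$ is defined by leaving out the complement of $S$. The **factorized sampler** $F_S=P^{(S)}\otimes P^{(-S)}$ is reversible with respect to $\pi^{(S)}\otimes\pi^{(-S)}$. Its **bias** is the total variation distance between this law and $\pi$. We abbreviate $\{i\}$ to $i$. When $P$ is lazy, $F_S$ is formed from the projections of the lazy chain.

Let $(X,Y)$ be two consecutive states of the stationary chain. The distance to stationarity in [10] is the mutual information
$$D(P^{(-i)}\|\Pi^{(-i)})=I(X^{(-i)};Y^{(-i)}).$$
We call $i$ **selected** if it is the unique minimizer of this quantity. By data processing,
$$H(\pi^{(-1)})<I(X^1;Y^1)\quad\Longrightarrow\quad\text{coordinate 1 is selected},\tag{1}$$
where $H$ denotes Shannon entropy. The **distance to factorizability** satisfies
$$D(P\|F_1)=H(Y^1|X^1)+H(Y^{(-1)}|X^{(-1)})-H(Y|X)\le2H(\pi^{(-1)}),\tag{2}$$
because $H(Y|X)\ge H(Y^1|X^1)-H(X^{(-1)})$.

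The **total influence** on $S$ is
$$\alpha_S=\max_u\sum_{v\sim u}\|p_u-p_v\|_{\rm TV}\le d-|S|.$$
It measures how strongly the conditional law of the omitted coordinates reacts to flips of the others.

### 2.2 Relaxation time and mixing time

Let $K$ be irreducible and reversible with respect to $\nu$. Its **relaxation time** is the inverse spectral gap,
$$t_{\rm rel}(K)=\sup_{f\text{ nonconstant}}\frac{\operatorname{Var}_\nu f}{\langle f,(I-K)f\rangle_\nu}.$$
Its **mixing time** $t_{\rm mix}(K)$ is the least $t$ with $\max_x\|K^t(x,\cdot)-\nu\|_{\rm TV}\le1/4$.

The Dirichlet form of the Glauber dynamics is the following sum over unordered edges:
$$\mathcal E(f)=\frac1d\sum_{x\sim y}\min\{\pi(x),\pi(y)\}\,(f(x)-f(y))^2.$$
We split it as $\mathcal E_S+\mathcal E_{-S}$ according to whether the flipped coordinate belongs to $S$. The Dirichlet form of $P^{(-S)}$ is the restriction of $\mathcal E$ to functions of $u$. We have
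$$\frac d2\le t_{\rm rel}(P^{(-S)})\le t_{\rm rel}(F_S)=\max\{t_{\rm rel}(P^{(S)}),t_{\rm rel}(P^{(-S)})\}\le t_{\rm rel}(P).\tag{3}$$
The first inequality follows by testing with a single coordinate. The equality holds because the factor with fewer coordinates has holding probabilities at least $1/2$, and hence nonnegative eigenvalues. Passing to the lazy version doubles every relaxation time in (3).

We record some standard estimates.

**Lemma 2.1 (Relaxation, hitting and mixing).** *Let $K$ be irreducible and $\nu$-reversible on $N\ge2$ states.*

1. *For any state $o$ with hitting time $\tau_o$, we have $t_{\rm rel}(K)\le\max_x\mathbb E_x\tau_o$.*
2. *If $K$ has nonnegative eigenvalues, then*
$$\tfrac13t_{\rm rel}(K)\le t_{\rm mix}(K)\le t_{\rm rel}(K)\min\{4N,\ 1+\ln(4/\nu_{\min})\}.$$

*Proof.* Let $\lambda$ be the largest eigenvalue of the chain killed at $o$. Then
$$\operatorname{Var}_\nu f\le\|f-f(o)\|_\nu^2\le\frac{\langle f,(I-K)f\rangle_\nu}{1-\lambda}.$$
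Started from the corresponding quasi-stationary law, $\tau_o$ has mean $1/(1-\lambda)$. This proves part 1.

In part 2, the lower bound and the logarithmic upper bound follow from
$$(t_{\rm rel}-1)\ln2\le t_{\rm mix}\le\lceil t_{\rm rel}\ln(4/\nu_{\min})\rceil;$$
see Section 12.2 of [11].

For the bound $4N$ we follow Fill [7]. List the eigenvalues as $0\le\lambda_1\le\dots\le\lambda_N=1$. The theorem of Micchelli and Willoughby [14] states that, for a symmetric entrywise nonnegative matrix $A$ with eigenvalues in increasing order, each product $\prod_{l\le k}(A-\lambda_lI)$ is entrywise nonnegative. Since $K$ is diagonally similar to such a matrix,
$$M_k=\prod_{l\le k}\frac{K-\lambda_lI}{1-\lambda_l}\qquad(0\le k\le N-1)$$
is stochastic. Every row of $M_{N-1}$ equals $\nu$, and $M_kK=\lambda_{k+1}M_k+(1-\lambda_{k+1})M_{k+1}$ for $k<N-1$. Thus $K^t=\mathbb E M_{B_t}$ for a pure birth chain $B_t$ that reaches $N-1$ in expected time at most $(N-1)t_{\rm rel}$. Markov's inequality finishes the proof. ∎

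The construction in Section 4 uses one combinatorial result.

**Theorem 2.2 (Snake in the box [1, 6]).** *There is an absolute constant $c_0>0$ such that, for every $m\ge2$, the hypercube $\{0,1\}^m$ contains an induced cycle of length at least $c_02^m$.*

## 3 Relaxation time of the leave-$S$-out matrix $P^{(-S)}$

Let $t_S$ be the least constant such that
$$\sum_u\pi^{(-S)}(u)\operatorname{Var}_{p_u}f(\cdot,u)\le t_S\,\mathcal E_S(f)\quad\text{for all }f.$$
This is the largest relaxation time of the coordinates in $S$ when the others are frozen. For a single coordinate, $t_i\le d$, since $aa'/(a+a')\le\min\{a,a'\}$ for $a,a'>0$. Put $a_S=\alpha_S$ if $|S|=1$, and $a_S=2\alpha_S$ otherwise.

**Theorem 3.1 (Lower bound for the leave-$S$-out matrix).** *For every positive target and every nonempty proper $S$,*
$$t_{\rm rel}(P)\le\Big(1+\frac{a_St_S}{d}\Big)t_{\rm rel}(P^{(-S)})+t_S.$$
*In particular, for every coordinate $i$,*
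$$t_{\rm rel}(P)\le(1+\alpha_i)\,t_{\rm rel}(P^{(-i)})+d,\qquad 1\le\frac{t_{\rm rel}(P)}{t_{\rm rel}(F_i)}\le\alpha_i+3\le d+2.\tag{4}$$

The main step bounds the Dirichlet energy created by averaging a function over the omitted coordinates.

**Lemma 3.2.** *Given $f$, let $g(u)=\sum_bp_u(b)f(b,u)$ and $V=\|f-g\|_\pi^2$. Then*
$$\sqrt{\mathcal E(g)}\le\sqrt{\mathcal E_{-S}(f)}+\sqrt{a_SV/d}.$$

*Proof.* Fix an edge $u\sim v$, and set
$$c(b)=\min\{\pi(b,u),\pi(b,v)\},\qquad c=\sum_bc(b),\qquad\mu(b)=c(b)/c.$$
Thus $\mu$ is the law of the omitted coordinates when the chain crosses this edge. Put $T_u=\|\mu-p_u\|_{\rm TV}$ and $T_v=\|\mu-p_v\|_{\rm TV}$.

Since $c\le\min\{\pi^{(-S)}(u),\pi^{(-S)}(v)\}$, we have $\mu\ge\min\{p_u,p_v\}$ pointwise. Hence $T_u$ and $T_v$ are each at most $\|p_u-p_v\|_{\rm TV}$. When $|S|=1$, the same pointwise bound places $\mu(1)$ between $p_u(1)$ and $p_v(1)$, so $T_u+T_v=\|p_u-p_v\|_{\rm TV}$. In both cases, the sum of $T_u+T_v$ over the edges at any fixed vertex is at most $a_S$.

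Let $h_u=f(\cdot,u)-g(u)$ and $V_u=\pi^{(-S)}(u)\,p_u(h_u^2)$, so that $V=\sum_uV_u$. Since $p_u(h_u)=0$, Cauchy–Schwarz gives
$$\begin{aligned}c\,\mu(h_u)^2&\le c\,p_u(h_u^2)\sum_b\frac{(\mu(b)-p_u(b))^2}{p_u(b)}\\&=V_u\sum_b(\mu(b)-p_u(b))\frac{c(b)}{\pi(b,u)}\le V_uT_u.\end{aligned}$$
The last step uses $0\le c(b)/\pi(b,u)\le1$. The same estimate holds at $v$, so
$$c\,(\mu(h_v)-\mu(h_u))^2\le\big(\sqrt{V_uT_u}+\sqrt{V_vT_v}\big)^2\le(T_u+T_v)(V_u+V_v).\tag{5}$$

Now write
$$g(u)-g(v)=\sum_b\mu(b)\big(f(b,u)-f(b,v)\big)+\big(\mu(h_v)-\mu(h_u)\big),$$
and take the $\ell^2$ norm over edges with weights $c/d$. The left side has squared norm $\mathcal E(g)$. By Jensen's inequality, the first term on the right has squared norm at most $\mathcal E_{-S}(f)$. By (5), the second has squared norm at most $a_SV/d$. The triangle inequality proves the claim. ∎

*Proof of Theorem 3.1.* Since $V\le t_S\mathcal E_S(f)$, Lemma 3.2 and Cauchy–Schwarz give $\mathcal E(g)\le(1+a_St_S/d)\mathcal E(f)$. Substitute this into
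$$\operatorname{Var}_\pi f=\operatorname{Var}_\pi g+V\le t_{\rm rel}(P^{(-S)})\,\mathcal E(g)+t_S\,\mathcal E(f).$$
This proves the first assertion. The bounds (4) follow from $t_i\le d$ and (3). ∎

### 3.1 Sharpness for one coordinate

Fix $d\ge3$ and $1\le\Delta\le d-1$, and let $\mathcal N=\{2,\dots,\Delta+1\}$. Consider $\pi\propto e^{-\beta\mathcal H}$, where
$$\mathcal H(x)=x^1+2\sum_{j\ge2}x^j-4x^1\sum_{j\in\mathcal N}x^j-10d\sum_{2\le j<l}x^jx^l.\tag{6}$$
In the spin variables $2x^j-1$, this is a ferromagnetic Ising model with external fields. Coordinate 1 has $\Delta$ neighbours, so $\alpha_1\le\Delta$.

**Theorem 3.3 (Optimality of the coefficient).** *For the model (6), as $\beta\to\infty$,*
$$t_{\rm rel}(P)\sim\frac{(\Delta+1)d}{\Delta}e^\beta,\qquad t_{\rm rel}(F_1)\sim t_{\rm rel}(P^{(-1)})\sim\frac d\Delta e^\beta.$$
*The bias of $F_1$ tends to zero, and coordinate 1 is selected for all large $\beta$.*

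Consequently, under the assumption $\alpha_i\le\Delta$, the coefficient $\Delta+1$ in (4) cannot be lowered, even if the additive term is replaced by an arbitrary function of $d$. The choice $\Delta=d-1$ gives a gain tending to $d$.

*Proof.* Constants may depend on $d$. Write $e_j$ for the unit vectors. We have
$$\mathcal H(0)=0,\qquad\mathcal H(e_1)=1,\qquad\mathcal H(e_j)=2\quad(j\ge2).$$
Also, $\mathcal H(e_1+e_j)$ equals $-1$ for $j\in\mathcal N$ and $3$ for the other $j\ge2$.

The energy of $\mathbf1-e_1$ exceeds that of $\mathbf1$ by $4\Delta-1$. Every $x$ with $x^{(-1)}\ne\mathbf1$ has excess at least $10d-(2d-1)>8d$. Thus $\pi$ converges to the point mass at $\mathbf1$, and the bias tends to zero.

*The original chain.* Set $f(0)=1$, $f(e_1)=1/(\Delta+1)$, and $f=0$ elsewhere. Then $\operatorname{Var}_\pi f\sim\pi(0)$, and
$$\mathcal E(f)=\frac{\pi(0)e^{-\beta}}d\left(\frac{\Delta^2}{(\Delta+1)^2}+\frac{\Delta}{(\Delta+1)^2}+o(1)\right).$$
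Hence $t_{\rm rel}(P)\ge(1-o(1))(\Delta+1)de^\beta/\Delta$.

*The two factors.* From $u=0$, the chain $P^{(-1)}$ moves to $e_j$ with probability $(1+o(1))e^{-\beta}/d$ if $j\in\mathcal N$, and with probability $O(e^{-2\beta})$ otherwise. From every $u\ne0$, each zero becomes a one with probability $1/d$. Removing a one has probability $o(1)$ if $|u|\ge2$. The same is true at $u=e_j$ with $j\in\mathcal N$, since $p_u(1)\to1$ there.

It follows that the expected time to reach $\{0,\mathbf1\}$ is $O(1)$ from every state. Moreover, after leaving $0$, the chain returns to $0$ before reaching $\mathbf1$ with probability $o(1)$. Therefore
$$\max_u\mathbb E_u\tau_{\mathbf1}\le(1+o(1))\,de^\beta/\Delta.$$
By Lemma 2.1, the same bound holds for $t_{\rm rel}(P^{(-1)})$. Together with (4) and the lower bound for $P$, this gives the asymptotics for $P$ and $P^{(-1)}$.

Given $x^1=0$, the other coordinates all equal one with probability tending to one. Thus $P^{(1)}(0,1)\to1/d$, and $t_{\rm rel}(P^{(1)})=O(1)$. The asymptotic for $F_1$ follows from (3).

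*Selection.* We have $H(\pi^{(-1)})=O(\beta e^{-8d\beta})$, whereas $q:=\pi(x^1=0)\sim e^{-(4\Delta-1)\beta}$. For large $\beta$,
$$\Pr(X^1=Y^1=0)-q^2\ge q(1-1/d-q)\ge q/2.$$
Pinsker's inequality gives $I(X^1;Y^1)\ge q^2/2$, so (1) applies. ∎

### 3.2 Unbounded gain for two or more coordinates

For $|S|\ge2$, the omitted coordinates can contain an energy barrier of their own, and $t_S$ is no longer bounded in terms of $d$. Factorization can remove such a barrier.

**Theorem 3.4 (Unbounded gain in a mean-field model).** *Let $d\ge4$, let $2\le|S|\le d-2$, and take $\pi\propto e^{-\beta\mathcal H}$ with*
$$\mathcal H(x)=|x|-3\binom{|x|}2.$$
*As $\beta\to\infty$, we have $t_{\rm rel}(P)\ge(1-o(1))e^\beta$, while $t_{\rm rel}(F_S)\to d$ and the bias of $F_S$ tends to zero.*

*Proof.* The energy equals $0,1,-1$ at $|x|=0,1,2$, and decreases strictly after that. Thus $\pi$ concentrates on $\mathbf1$, and the bias tends to zero. Testing with the indicator of $0$ gives $t_{\rm rel}(P)\ge(1-\pi(0))e^\beta$.

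Since $|S|\ge2$, every conditional law $p_u$ concentrates on $b=\mathbf1$. Hence $P^{(-S)}$ converges to the chain in which each zero becomes a one with probability $1/d$ and no one is removed. This limiting matrix is triangular. Its diagonal entry at a state with $j$ zeros is $1-j/d$. Continuity of eigenvalues gives $t_{\rm rel}(P^{(-S)})\to d$. The same argument applies to $P^{(S)}$, and (3) completes the proof. ∎

## 4 Mixing time of the factorized sampler $P^{(i)}\otimes P^{(-i)}$

The experiment in [10] measures worst-case total variation distance. Theorem 3.1 limits how much the corresponding mixing time can change.

**Corollary 4.1.** *Let $P$ be the lazy Glauber dynamics, and put $R_\pi=\min\{2^d,\ln(1/\pi_{\min})\}$. For every $i$,*
$$t_{\rm mix}(F_i)\le12R_\pi\,t_{\rm mix}(P),\qquad t_{\rm mix}(P)\le12(\alpha_i+3)R_\pi\,t_{\rm mix}(F_i).$$

*Proof.* Both chains have nonnegative eigenvalues and stationary masses at least $\pi_{\min}^2$. Since $\pi_{\min}\le1/4$, Lemma 2.1 gives $t_{\rm rel}/3\le t_{\rm mix}\le4R_\pi t_{\rm rel}$ for each of them. Now apply the ratio bound in (4). ∎

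Laziness is needed here, since $P$ is periodic for the uniform target. The following examples work with or without it.

**Theorem 4.2 (Exponential acceleration and exponential slowdown).** *For every $\varepsilon>0$ there are $c,C>0$ with the following property. For all sufficiently large $d$ and every $R\in[Cd^2,2^d]$, there are two targets $\pi_+$ and $\pi_-$, each of the form*
$$\pi(x)\propto\exp\big(-\mathcal H_0(x^{(-1)})-J\,\mathbb 1\{x^1\ne x^2\}\big),\qquad0<J\le\varepsilon,$$
*and each satisfying $\ln(1/\pi_{\min})\le R$, such that the following hold for the Glauber dynamics and for its lazy version.*

1. *For both targets, coordinate 1 is selected. The bias of $F_1$ and the distance $D(P\|F_1)$ are at most $e^{-cd}$.*
2. *For $\pi_+$, we have $t_{\rm mix}(F_1)\le Cd^2$ and $t_{\rm mix}(P)\ge cR$.*
3. *For $\pi_-$, we have $t_{\rm mix}(P)\le Cd^2$ and $t_{\rm mix}(F_1)\ge cR$.*

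*In each case there are at least $cR$ starting states from which the slow chain remains at total variation distance at least $3/4$ from the target up to time $cR$.*

These targets have $\alpha_1=\tanh(J/2)\le\varepsilon$. Thus, for bounded influence, both inequalities of Corollary 4.1 are tight up to a factor $O(d^2)$ throughout this range of $R$. For $R=2^d$, a constant fraction of all starting states are slow.

The construction is a race between two counters. The first is slightly faster when coordinate 1 is averaged out, and the speed of the second lies between these two speeds. A large lead for a designated counter opens a short route to the ground state. One chain builds up this lead quickly, while the other is very unlikely to do so.

### 4.1 A counter whose speed depends on the omitted coordinate

Put $n=d$, or $n=2d$ in the lazy case. We say that a move has **rate** $a$ if its probability per step is $a/n$. Let $r=e^{-J}$.

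The **track** consists of the pairs $(k,\sigma)\in\mathbb Z\times\{0,1\}$ such that $\sigma=0$ when $k\equiv1\pmod4$ and $\sigma=1$ when $k\equiv3\pmod4$. For even $k$, both values of $\sigma$ are allowed. The track is the path
$$\dots,(0,1),(0,0),(1,0),(2,0),(2,1),(3,1),(4,1),(4,0),\dots$$
A point with even $k$ has **type** 2 if $(k+1,\sigma)$ is on the track, and type 1 otherwise. Points with odd $k$ have type 3.

The **full walk** also carries a bit $b$. Its **sign** is $+$ if $b=\sigma$ and $-$ otherwise. It has three kinds of moves.

- At types 2 and 3, the forward move $k\to k+1$ has rate 1. It preserves the sign and leads to types 3 and 1, respectively.
- At types 1 and 2, the bit $\sigma$ flips at rate $r$ from sign $+$ and at rate 1 from sign $-$. This exchanges the two types and reverses the sign.
- At every type, the bit $b$ flips at rate $r$ from sign $+$ and at rate 1 from sign $-$.

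The **averaged walk** has no bit $b$. It has the same forward moves, and at types 1 and 2 it flips $\sigma$ at rate $2r/(1+r)$. The **phase** of a walk is its type, together with its sign in the case of the full walk.

**Lemma 4.3 (The two speeds differ).** *For every $r<1$ sufficiently close to 1, there are numbers $0<w<\bar w<1$ and functions $\chi,\bar\chi$ of the phase, all depending only on $r$, with the following properties. At every state, $k+\chi$ has expected increment $w/n$ under the full walk, and $k+\bar\chi$ has expected increment $\bar w/n$ under the averaged walk. Both functions increase at every forward move.*

*Proof.* The phase of each walk is an irreducible finite chain. Let $w$ and $\bar w$ be the respective stationary probabilities of having type 2 or 3. For the full walk, the balance equations are
$$\begin{aligned}2r\,m_1^+&=m_1^-+m_2^-+m_3^+,&2m_1^-&=r\,m_1^++r\,m_2^++m_3^-,\\(2r+1)m_2^+&=m_1^-+m_2^-,&3m_2^-&=r\,m_1^++r\,m_2^+,\\(r+1)m_3^+&=m_2^++m_3^-,&2m_3^-&=m_2^-+r\,m_3^+.\end{aligned}$$
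Substitution verifies the following unnormalized solution.

| Type $j$ | $m_j^+$ | $m_j^-$ |
|---|---|---|
| 1 | $6r+16+12/r$ | $8r^2+19r+7$ |
| 2 | $6r+11$ | $4r^2+9r+4$ |
| 3 | $4r+13$ | $4r^2+11r+2$ |

Put $m_j=m_j^++m_j^-$. Then $m_2=m_3=4r^2+15r+15$, so $w=2/(2+m_1/m_2)$. For the averaged walk, types 2 and 3 again have equal mass, and the ratio of the masses of types 1 and 2 is $(3r+1)/(2r)$. The identity
$$2r\,m_1-(3r+1)m_2=(1-r)^2(4r+9)>0$$
shows that $w<\bar w$.

Let $\mathcal G$ be the rate matrix of the phase of the full walk. The equation
$$\mathcal G\chi=w-\mathbb 1\{\text{type 2 or 3}\}$$
has a solution, because its right side has stationary mean zero. This solution gives the required expected increment. Define $\bar\chi$ in the same way.

Each solution is unique once its value at one phase is fixed, and it is then continuous in $r\in(0,1]$. At $r=1$, both solutions can be taken to be $0,\frac12,\frac12$ on types $1,2,3$. The two forward increments are then $1$ and $\frac12$, so they remain positive for $r$ near 1. ∎

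Fix such an $r$ with $r\ge\max\{1/2,e^{-\varepsilon}\}$. Let $B$ bound $|\chi|$ and $|\bar\chi|$, and define
$$\kappa=\frac{w+\bar w}2,\qquad\delta=\frac{\bar w-w}2,\qquad\theta=\frac{\delta}{4(1+2B)^2},\qquad W=\lceil2d/\theta\rceil.$$
For the rest of this section, implicit constants depend only on $\varepsilon$.

### 4.2 Embedding the race in the hypercube

Fix $s\in\{+1,-1\}$. This choice will produce the target $\pi_s$.

Let $d_1\ge2$ be the least integer with $c_02^{d_1}\ge W+3$, and put $d_2=d-d_1-4$. Then $2^{d_2}=\Omega(2^d/d)$. Let $L=\lfloor c_1R/d\rfloor$, where the constant $c_1\le1/8$ is small enough that $L+2\le c_02^{d_2}$. By Theorem 2.2, there are

- an induced cycle $(y_k)_{k\in\mathbb Z/M\mathbb Z}$ in $\{0,1\}^{d_1}$ with $M\ge W+3$, and
- an induced path $z_0,\dots,z_L$ in $\{0,1\}^{d_2}$.

The second counter is an integer $\ell$, and the **lead** is
$$Q=s(k-\kappa\ell).$$
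The **corridor** consists of the triples $(k,\sigma,\ell)$ with $(k,\sigma)$ on the track, $0\le\ell\le L$ and $0\le Q\le W+1$. A corridor point is **interior** if $Q\le W$ and $\ell<L$. Otherwise it is an **exit**.

Write $x=(b,u)$ with $b=x^1$ and $u=(\sigma,y,z,\omega)$, where $\sigma=x^2$ and $\omega\in\{0,1\}^2$. Embed the corridor by
$$(k,\sigma,\ell)\longmapsto(\sigma,\ y_{k\bmod M},\ z_\ell,\ 11).$$
If two images are equal or adjacent, then $|\ell-\ell'|\le1$ and $k-k'\equiv0,\pm1\pmod M$. The bounds on $Q$ give $|k-k'|\le W+1+\kappa<M-1$, so in fact $|k-k'|\le1$. Thus the embedding is injective, and two images are adjacent exactly when their triples differ by one in a single entry. We identify the corridor with its image.

The **drain** consists of the exits, the copies of the exits with $\omega=01$, and all $u$ with $\omega=00$. Every $u$ that is neither interior nor in the drain belongs to the **wall**. Put $G=2L+W+1$, which bounds $|k+\ell|$ on the corridor. Define
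$$E(u)=\begin{cases}|u|&\text{in the drain},\\ d+G-k-\ell&\text{at interior points},\\ d+2G+1+|u|&\text{in the wall},\end{cases}$$
and
$$\pi_s(b,u)\propto e^{-dE(u)}\,r^{\mathbb 1\{b\ne\sigma\}}.$$
The drain lies strictly below the interior in energy, and the interior lies strictly below the wall. The unique minimum is $E(0)=0$. Since $E\le2d+2G$, we have $\ln(1/\pi_{\min})\le4dL+O(d^2)\le R$ when $C$ is large enough.

Let $K$ and $\bar K$ be obtained from $P$ and $P^{(-1)}$ by rejecting every move that increases $E$. In both chains, every move that decreases $E$ has rate 1. The only flips of $u$ that preserve $E$ are the flips of $\sigma$ at interior points of types 1 and 2. Since $p_u(\sigma)=1/(1+r)$, these have rate $2r/(1+r)$ under $\bar K$.

Hence, at interior points, $K$ follows the full walk and $\bar K$ follows the averaged walk, while $\ell$ increases at rate 1. There are exactly two exceptions.

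- **(a)** A forward move of $k$ or $\ell$ is blocked if it would make $Q<0$. This requires $Q<1$.
- **(b)** A backward move of $k$ or $\ell$ is allowed if it leads to an exit. This requires $Q>W-1$.

Define $\Lambda=Q+s\chi$ for $K$, and $\Lambda=Q+s\bar\chi$ for $\bar K$. Then $|\Lambda-Q|\le B$. Apart from (a) and (b), Lemma 4.3 shows that $\Lambda$ has expected increment $-s\delta/n$ under $K$ and $s\delta/n$ under $\bar K$. Call the chain with positive increment **fast** and the other **slow**.

**Lemma 4.4 (Time to reach the ground state).** *Let $\tau_0$ be the first time at which $u=0$.*

1. *For the fast chain, $\mathbb E\tau_0=O(d^2)$ from every starting state.*
2. *For the slow chain, $\Pr(\tau_0\le dL/20)\le1/10+o(1)$, uniformly over interior starting states with $Q\le W/2$ and $\ell\le L/2$.*

*Proof.* For part 1, note that $E$ never increases. The chain therefore visits the wall, the interior and the drain in this order, possibly skipping the first two. Every nonzero point of the wall or the drain has a neighbour of lower energy. Every move of $u$ within either region decreases $|u|$. So the expected time spent in these two regions before $\tau_0$ is at most $2nd$.

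For the interior, redefine $\Lambda$ to equal $W+1+B$ at exits. This can only increase its increments. A move blocked by (a) would decrease $Q$, and by Lemma 4.3 it would also decrease $\Lambda$. A move allowed by (b) increases the redefined $\Lambda$. The expected increment is therefore at least $\delta/n$ at every interior state. By optional stopping, the expected time in the interior is at most $n(W+1+2B)/\delta=O(d^2)$.

For part 2, use the original $\Lambda$, and let $\tau$ be the first time at which $Q>W-1$ or $\ell=L$. Then $\tau\le\tau_0$, and exception (b) does not arise before $\tau$. At each step before $\tau$ there are at most four possible moves. Each has probability at most $1/n$ and changes $\Lambda$ by at most $1+2B$.

If $Q\ge1$, the inequality $e^a\le1+a+a^2$ for $|a|\le1$ shows that the expected relative change of $e^{\theta\Lambda}$ is at most
$$\frac{-\theta\delta+4\theta^2(1+2B)^2}{n}=0.$$
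If $Q<1$, the next value of $e^{\theta\Lambda}$ is at most $e^{\theta(2+B)}\le e$. Hence
$$\mathbb E\,e^{\theta\Lambda_{t\wedge\tau}}\le e^{\theta(W/2+B)}+et.$$
Take $t=\lfloor dL/20\rfloor\le2^d$. Since $\theta W\ge2d$, Markov's inequality gives
$$\Pr(Q_{t\wedge\tau}>W-1)=O(e^{-d}+2^de^{-2d})=o(1).$$
The expected increase of $\ell$ up to time $t\wedge\tau$ is at most $t/n\le L/20$. Thus $\ell$ reaches $L$ by that time with probability at most $1/10$. ∎

*Proof of Theorem 4.2.* Put $\eta=(2/e)^d$. Since $E(u)\ge1$ for $u\ne0$, we have $\pi^{(-1)}(0)\ge1-\eta$. The bias is therefore at most $2\eta$, and $H(\pi^{(-1)})=O(d\eta)$.

Each value of $X^1$ has probability at least $1/3$, and $\Pr(X^1\ne Y^1)\le1/d$. So $I(X^1;Y^1)$ is bounded away from zero for large $d$. Part 1 follows from (1) and (2).

A move that increases $E$ is accepted with probability at most $e^{-d}/r\le2e^{-d}$. We can thus couple $P$ with $K$, and $P^{(-1)}$ with $\bar K$, so that each pair agrees for $2^d$ steps except with probability $2\eta$.

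For $s=+1$, the fast chain is $\bar K$. Lemma 4.4 and Markov's inequality show that $P^{(-1)}$ is within $1/8$ of stationarity after $O(d^2)$ steps. The two-state chain $P^{(1)}$ has both flip probabilities in $[r/n,1/n]$, so it is within $1/8$ of stationarity after $O(d)$ steps. Hence $t_{\rm mix}(F_1)=O(d^2)$.

For $s=-1$, the fast chain is $K$. It reaches $u=0$ with probability at least $9/10$ in $O(d^2)$ steps. After that, $b$ comes within $1/10$ of $p_0$ in $O(d)$ further steps. The target is within $\eta$ of the law with $u=0$ and $b\sim p_0$. Hence $t_{\rm mix}(P)=O(d^2)$.

Finally, start the other sampler from a state covered by part 2 of Lemma 4.4. At every time $t\le dL/20$, it has $u=0$ with probability at most $1/10+o(1)$. Both the target and the stationary law of $F_1$ give this event probability at least $1-\eta$. The distance from either law is therefore at least $3/4$ for large $d$. We have $dL/20=\Omega(R)$, and the number of such starting states is $\Omega(LW)=\Omega(R)$. ∎

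## 5 Application to the Curie–Weiss model of [10]

Theorem 3.1 gives bounds for Ising models that do not depend on the external fields.

**Corollary 5.1.** *Let $\pi(x)\propto\exp\big(\sum_{j<l}J_{jl}x^jx^l+\sum_jh_jx^j\big)$ on $\{-1,+1\}^d$, with $J_{lj}=J_{jl}$. For every $i$,*
$$\frac{t_{\rm rel}(P)}{t_{\rm rel}(F_i)}\le3+\sum_{j\ne i}\tanh|J_{ij}|.$$
*For the model in Section 8.1 of [10], where $J_{jl}=2^{1-|j-l|}/T$, this ratio is at most*
$$7+2\max\{0,\lceil\log_2(1/T)\rceil\}$$
*for every dimension, every external field and every temperature $T>0$.*

*Proof.* Flipping spin $j$ changes the conditional probability that $x^i=1$ by
$$\tfrac12\,|\tanh(a+J_{ij})-\tanh(a-J_{ij})|\le\tanh|J_{ij}|,$$
where $a$ is the rest of the local field at $i$. The first claim follows from (4). For the second, let $m=\max\{0,\lceil\log_2(1/T)\rceil\}$. Then
$$\sum_{j\ne i}\tanh|J_{ij}|\le2\sum_{k\ge0}\min\{1,2^{-k}/T\}\le2m+4.\qquad\blacksquare$$

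In this model, therefore, no rule for choosing a single coordinate can improve the relaxation time by more than a factor logarithmic in $1/T$ at low temperature.

**Limitations.** All comparisons count transitions and ignore the cost of simulating a projected chain. The Hamiltonians in Theorem 4.2 use many-body interactions, and their slow starting states have very small stationary mass. They also have a large energy range, which Corollary 4.1 shows to be necessary for lazy chains. We do not determine the extremal mixing-time ratios for pairwise Ising models or for starting states drawn from $\pi$.

## References

[1] H. L. Abbott and M. Katchalski. On the snake in the box problem. *J. Combin. Theory Ser. B* 45 (1988), 13–24.

[2] I. Benjamini. Instability of the Liouville property for quasi-isometric graphs and manifolds of polynomial volume growth. *J. Theoret. Probab.* 4 (1991), 631–637.

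[3] M. C. H. Choi. From torpid to rapid mixing: group averaging for a weakly interacting Ising star. arXiv:2609.15023.

[4] M. C. H. Choi, Y. Wang and G. Wolfer. Geometry and factorization of multivariate Markov chains with applications to MCMC acceleration and approximate inference. arXiv:2404.12589.

[5] J. Ding and Y. Peres. Sensitivity of mixing times. *Electron. Commun. Probab.* 18 (2013).

[6] A. A. Evdokimov. Maximal length of a chain in a unit $n$-dimensional cube. *Mat. Zametki* 6 (1969), 309–319.

[7] J. A. Fill. On hitting times and fastest strong stationary times for skip-free and more general chains. *J. Theoret. Probab.* 22 (2009), 587–600.

[8] J. Hermon and Y. Peres. On sensitivity of mixing times and cutoff. *Electron. J. Probab.* 23 (2018).

[9] M. Jerrum, J.-B. Son, P. Tetali and E. Vigoda. Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Ann. Appl. Probab.* 14 (2004), 1741–1765.

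[10] Z. Lai and M. C. H. Choi. Information-theoretic coordinate subset and partition selection of multivariate Markov chains via submodular optimization. arXiv:2503.23340.

[11] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

[12] N. Madras and D. Randall. Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.* 12 (2002), 581–606.

[13] X. Mak and J. P. Hobert. Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants. arXiv:2601.06745.

[14] C. A. Micchelli and R. A. Willoughby. On functions which preserve the class of Stieltjes matrices. *Linear Algebra Appl.* 23 (1979), 141–156.
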